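\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\supp}{\mathsf{supp}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{A Short Proof of the $A\sqrt{\log A}$ Lower Bound on the Support Size for the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the scalar additive white Gaussian noise channel with unit noise variance and inputs restricted to $[-A,A]$. Wang, Barletta and Dytso proved that, for every $A>0$, its capacity-achieving input has at least $\frac{A}{2\pi}\sqrt{\log^+(cA)}$ mass points, with $c\approx 0.0337$. We give a short, elementary proof of their theorem, with the larger constant $c=1/(3\sqrt{2\pi\rme})\approx 0.0807$.

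Given $K$ input points, a reflection of $\bbR^{2K}$ produces a bounded, zero-mean trigonometric polynomial whose Gaussian averages at those points are all equal and positive. We perturb McKellips' auxiliary output density by this polynomial and apply Jensen's inequality. The result is an upper bound on the output entropy of every $K$-point input on $[-A,A]$, and comparison with the uniform input gives the theorem. The proof uses neither the optimality conditions nor any estimate on the optimal output density.
\end{abstract}

\section{Introduction}

This paper concerns the additive white Gaussian noise (AWGN) channel
\begin{equation}
    Y=X+Z,
\end{equation}
in which the noise $Z$ is standard normal and independent of $X$, and an input is called admissible if $|X|\le A$ almost surely. Its capacity is
\begin{equation}
    C(A)=\max_{X:\,|X|\le A} I(X;Y), \label{eq:capacity}
\end{equation}
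and $X^*$ stands for a maximizer.

The problem goes back to Shannon~\cite{Shannon}, who bounded $C(A)$ from below by means of the uniform input. Smith~\cite{Smith} proved that the law of $X^*$ is unique and has finite support, which raised the question of how the support grows with $A$. Dytso et al.~\cite{DYPS} placed its size between the orders $A$ and $A^2$, and conjectured linear growth. Heuristic arguments pointed instead to $A\sqrt{\log A}$~\cite{Zhang} or to $A^{4/3}$~\cite{AbbottMachta}.

Wang, Barletta and Dytso~\cite{WBD} disproved the linear conjecture with a lower bound of order $A\sqrt{\log A}$, explicit for all $A>0$. They wrap the output onto a circle and bound its $\chi^2$ divergence from the uniform law from below, using a Toeplitz moment matrix and the Eckart--Young--Mirsky theorem. Stability of the optimal output supplies an upper bound, but in relative entropy. Passing between the two divergences takes two $f$-divergence inequalities and a uniform bound on the wrapped optimal density. That bound is the longest part of their proof: it involves the Karush--Kuhn--Tucker (KKT) conditions, the Hatsell--Nolte identity, tail estimates and Poisson summation. Barletta and Dytso~\cite{BDeps} extended the method to nearly optimal inputs, again through a bound on the wrapped density. They also obtained a lower bound of the same order for least favorable priors in the bounded normal mean problem, using Fisher information~\cite{BDFisher}.

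More is now known as $A\to\infty$. Firdaus, Barletta and Dytso~\cite{FBD} proved a lower bound of order $A^{4/3}$. Li~\cite{Li} showed that the support size is asymptotic to $\frac{3}{4\pi}(\frac{3\pi}{2})^{1/3}A^{4/3}$, and reports that Fan, Zou, Gao and Wang obtained the same asymptotics. The proofs in~\cite{FBD,Li} start from the KKT conditions and pointwise bounds on the optimal output density, and add a substantial local analysis. We do not improve on these asymptotic results. Our aim is a simple proof of the non-asymptotic theorem of~\cite{WBD}.

Our argument borrows several ideas. The comparison with the uniform input comes from~\cite{WBD}. So does the observation that $K$ mass points occupy at most half of a trigonometric space of dimension about $2K$, which in turn adapts the moment method of Ma, Wu and Yang~\cite{MWY}. The polynomial $g$ in Section~\ref{sec:test} is a variant of the signal polynomial of subspace methods in spectral estimation~\cite{Schmidt,CHKW}. Undoing Gaussian smoothing by adding imaginary Gaussian noise is a classical device; see, e.g.,~\cite{Stefanski}. A different deconvolved test function is applied to the present channel in~\cite[Lemma~6]{FBD}. Finally, the weight $w$ in Section~\ref{sec:entropy} is, up to normalization, the auxiliary density of McKellips~\cite{McKellips}; see also~\cite{TKB}. We reprove what we need from all of these sources.

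\subsection{Outline and Contributions}

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proofs} proves it. Section~\ref{sec:test} builds a test function adapted to $K$ given points. Section~\ref{sec:entropy} uses it to bound the output entropy of any admissible $K$-point input. Section~\ref{sec:mainproof} compares this bound with the uniform input. Section~\ref{sec:conclusion} contains closing comments.

The simplification comes from the fact that the test function is bounded \emph{pointwise}, with no loss of a factor depending on $K$ beyond the Gaussian attenuation $\exp(-2\pi^2K^2/A^2)$. It can therefore be inserted directly into an auxiliary output density. No divergence has to be converted into another, so no bound on the true output density is needed.

\subsection{Notation}

Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. We write $H$ for entropy, $h$ for differential entropy, $\phi$ for the standard normal density, and $|\supp(P_X)|$ for the number of points in the support of the law of $X$. The random variable $U$ is uniform on $[-A,A]$ and independent of $Z$. For a complex vector $v$, the symbol $\|v\|$ is the Euclidean norm and $v^\sfT$ is the transpose, \emph{without} conjugation.

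\section{Main Result}
\label{sec:main}

We prove the following form of \cite[Thm.~1]{WBD}.

\begin{thm}\label{thm:main}
Let $A>0$, and let $X$ be an admissible input with $I(X;X+Z)\ge I(U;U+Z)$. In particular, $X$ may be the capacity-achieving input $X^*$. Then
\begin{equation}
    |\supp(P_X)|\ge \max\left\{\frac{A\sqrt{\log^+(cA)}}{2\pi},\ \sqrt{1+\frac{2A^2}{\pi\rme}},\ 2\right\},
    \qquad c=\frac{1}{3\sqrt{2\pi\rme}}. \label{eq:main}
\end{equation}
\end{thm}

We add two comments.
\begin{itemize}
    \item Here $c\approx 0.0807$, while~\cite{WBD} has $c\approx 0.0337$. Thus \eqref{eq:main} implies the bound of~\cite{WBD} for every $A>0$.
    \item Beyond basic properties of entropy, the only result we quote is the entropy power inequality~\cite[Ch.~17]{CT}: $\rme^{2h(V+W)}\ge \rme^{2h(V)}+\rme^{2h(W)}$ for independent real random variables $V,W$ with densities and finite variances. It serves only for the second and third terms of \eqref{eq:main}. For the first term, $h(U+Z)\ge h(U)$ is enough.
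\end{itemize}

\section{Proofs and Techniques}
\label{sec:proofs}

The proof consists of one construction, one application of Jensen's inequality, and a rearrangement.

\subsection{A Bounded Test Function}
\label{sec:test}

\begin{lem}\label{lem:test}
Let $A>0$ and $x_1,\dots,x_K\in\bbR$ with $K\ge1$, and put $\eta=\exp(-2\pi^2K^2/A^2)$. There is a continuous function $\psi:\bbR\to[-1,1]$ such that
\begin{equation}
    \int_{-A}^{A}\psi(y)\,\rmd y=0
    \qquad\text{and}\qquad
    \bbE[\psi(x_k+Z)]=\eta,\quad k=1,\dots,K. \label{eq:psi}
\end{equation}
\end{lem}

\begin{proof}
Write $\omega_n=\pi n/A$, and for $z\in\bbC$ let
\begin{equation}
    v(z)=\frac{1}{\sqrt K}\big(\cos\omega_1z,\ \sin\omega_1z,\ \dots,\ \cos\omega_Kz,\ \sin\omega_Kz\big)^\sfT\in\bbC^{2K}.
\end{equation}
Choose a $K$-dimensional subspace of $\bbR^{2K}$ containing the unit vectors $v(x_1),\dots,v(x_K)$. Let $R$ be the reflection that equals $I$ on this subspace and $-I$ on its orthogonal complement. Then $R$ is a real orthogonal matrix with $\tr R=0$. The trigonometric polynomial $g(z)=v(z)^\sfT R\,v(z)$ is real on $\bbR$ and satisfies, for all $k$ and all $y,s\in\bbR$,
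\begin{align}
    g(x_k)&=1, \label{eq:g_one}\\
    \int_{-A}^{A}g(x)\,\rmd x&=\frac{A}{K}\tr R=0, \label{eq:g_mean}\\
    |g(y+is)|&\le\|v(y+is)\|^2=\frac1K\sum_{n=1}^K\cosh(2\omega_ns)\le\cosh(2\omega_Ks). \label{eq:g_growth}
\end{align}
Here \eqref{eq:g_one} holds because $Rv(x_k)=v(x_k)$; \eqref{eq:g_mean} holds because $\int_{-A}^{A}v(x)v(x)^\sfT\rmd x=\frac AK I$; and \eqref{eq:g_growth} follows from the Cauchy--Schwarz inequality, the unitarity of $R$, and the identity $|\cos(a+ib)|^2+|\sin(a+ib)|^2=\cosh 2b$.

Expand $g(z)=\sum_{|n|\le 2K}a_n\rme^{i\omega_nz}$. Then $a_{-n}=\overline{a_n}$, and $a_0=0$ by \eqref{eq:g_mean}. Define
\begin{equation}
    \psi(y)=\eta\,\bbE[g(y+iZ)]=\eta\sum_{|n|\le2K}a_n\,\rme^{\omega_n^2/2}\,\rme^{i\omega_ny}. \label{eq:psi_def}
\end{equation}
The sum shows that $\psi$ is real and continuous, with zero integral over $[-A,A]$. Since $\bbE[\rme^{i\omega Z}]=\rme^{-\omega^2/2}$, it also gives $\bbE[\psi(x_k+Z)]=\eta\,g(x_k)=\eta$. Finally, by \eqref{eq:g_growth},
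\begin{equation*}
    |\psi(y)|\le\eta\,\bbE[\cosh(2\omega_KZ)]=\eta\,\rme^{2\omega_K^2}=1. \qedhere
\end{equation*}
\end{proof}

\subsection{An Entropy Bound for Inputs With $K$ Mass Points}
\label{sec:entropy}

Adding a small multiple of $\psi$ to a flat density on $[-A,A]$ leaves the mass of that interval unchanged, but raises the expected log-likelihood at each $x_k$. This gives the following bound.

\begin{thm}\label{thm:entropy}
Let $A>0$, and let $X$ be an admissible input with $K<\infty$ mass points. Then
\begin{equation}
    h(X+Z)\le\log\left(2A+\frac32\sqrt{2\pi\rme}\right)-\frac14\exp\left(-4\pi^2\frac{K^2}{A^2}\right). \label{eq:entropy}
\end{equation}
\end{thm}

\begin{proof}
Take $\eta$ and $\psi$ from Lemma~\ref{lem:test}, applied to the mass points of $X$, and set
\begin{equation}
    q(y)=w(y)\left(1+\frac{\eta}{2}\psi(y)\right)>0,
    \qquad
    w(y)=\begin{cases}1, & |y|\le A,\\[2pt] \exp\left(\frac{1-(|y|-A)^2}{2}\right), & |y|>A.\end{cases}
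\end{equation}
The integral of $q$ over $[-A,A]$ is $2A$ by \eqref{eq:psi}. Outside this interval, $q\le\frac32w$ and $w$ has integral $\sqrt{2\pi\rme}$. Hence
\begin{equation}
    \int_\bbR q(y)\,\rmd y\le 2A+\frac32\sqrt{2\pi\rme}. \label{eq:mass}
\end{equation}

Next we bound the expected logarithm of each factor of $q$ at $Y=X+Z$. For $|x|\le A$, the substitutions $y=\pm(A+t)$ give
\begin{equation}
    \bbE[\log w(x+Z)]=\frac{J(A-x)+J(A+x)}{2},
    \qquad J(a)=\int_0^\infty(1-t^2)\,\phi(t+a)\,\rmd t .
\end{equation}
Integrating $\frac{\rmd}{\rmd t}[t\phi(t+a)]=(1-t^2-at)\phi(t+a)$ over $[0,\infty)$ shows that $J(a)=a\int_0^\infty t\phi(t+a)\,\rmd t$, which is nonnegative for $a\ge0$. Thus $\bbE[\log w(Y)]\ge0$. Consequently,
\begin{equation}
    \bbE[\log q(Y)]\ge\bbE\left[\log\left(1+\frac\eta2\psi(Y)\right)\right]
    \ge\frac\eta2\,\bbE[\psi(Y)]-\frac{\eta^2}{4}=\frac{\eta^2}{4}, \label{eq:gain}
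\end{equation}
where the second inequality uses $|\psi|\le1$ and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and the equality uses \eqref{eq:psi}.

Let $f_Y$ be the density of $Y$. Both $|\log f_Y|$ and $|\log q|$ grow at most quadratically, so their expectations are finite, and Jensen's inequality yields
\begin{equation}
    h(Y)+\bbE[\log q(Y)]=\bbE\left[\log\frac{q(Y)}{f_Y(Y)}\right]\le\log\int_\bbR q(y)\,\rmd y .
\end{equation}
Inserting \eqref{eq:mass} and \eqref{eq:gain} proves \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of the Main Theorem}
\label{sec:mainproof}

Let $K=|\supp(P_X)|$. We may assume that $K$ is finite, since otherwise \eqref{eq:main} is trivial. Because $I(X;X+Z)=h(X+Z)-h(Z)$, the hypothesis gives
\begin{equation}
    h(X+Z)\ge h(U+Z)\ge h(U)=\log(2A). \label{eq:uniform}
\end{equation}
Together with Theorem~\ref{thm:entropy}, this implies
\begin{equation}
    \frac14\exp\left(-4\pi^2\frac{K^2}{A^2}\right)\le\log\left(1+\frac{3\sqrt{2\pi\rme}}{4A}\right)\le\frac{3\sqrt{2\pi\rme}}{4A}=\frac{1}{4cA}. \label{eq:compare}
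\end{equation}
So $4\pi^2K^2/A^2\ge\log^+(cA)$, which is the first bound in \eqref{eq:main}.

The other two bounds follow as in~\cite{DYPS}. By the entropy power inequality and $\rme^{2h(Z)}=2\pi\rme$,
\begin{equation}
    \log K\ge H(X)\ge I(X;X+Z)\ge h(U+Z)-h(Z)\ge\frac12\log\left(1+\frac{2A^2}{\pi\rme}\right)>0.
\end{equation}
This is the second bound, and it forces the integer $K$ to be at least $2$. \qed

\begin{rem}
Nearly optimal inputs need no further work. If $X$ is admissible and $I(X;X+Z)\ge C(A)-\varepsilon$ with $\varepsilon\ge0$, then $h(X+Z)\ge\log(2A)-\varepsilon$. The right side of \eqref{eq:compare} increases by $\varepsilon$, and
\begin{equation}
    |\supp(P_X)|\ge\frac{A}{2\pi}\sqrt{\log^+\frac{A}{4\varepsilon A+3\sqrt{2\pi\rme}}}.
\end{equation}
For $\varepsilon\le1/A$ and $A\to\infty$, the coefficient of $A\sqrt{\log A}$ in this bound is $\frac1{2\pi}$, compared with $\frac{1}{2\sqrt2\,\pi}$ in~\cite{BDeps}.
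\end{rem}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the support bound of Wang, Barletta and Dytso for all $A>0$, with a better constant, from a single entropy inequality for admissible $K$-point inputs. Optimality of $X^*$ entered only through the fact that it does at least as well as the uniform input.

This also marks the limit of the argument. The proof tolerates a capacity gap of $1/A$, and for large $A$ such a gap can be reached with $O(A\sqrt{\log A})$ mass points~\cite{BDeps}. The order $A^{4/3}$ of~\cite{FBD,Li} therefore requires a finer use of optimality than is made here.

\end{document}
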